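# The Cost of Cleaning a Label when the Dual Learning Problem is Sparse

Claude

*Autonomous unpublished manuscript*

**Abstract.** A teacher whose mistakes are persistent cannot be corrected by repeating a question. Fine, Gilad-Bachrach, Mendelson and Tishby observed that if the target is drawn from a known prior and the *dual* learning problem is *dense*, then a label can be restored by a vote among nearby instances. At noise rate $(1-\gamma)/2$ and a fixed error probability, this takes $O(\gamma^{-2})$ membership queries. We determine what it costs to weaken the density assumption.

Suppose that every label has absolute correlation above $\kappa$ with at most $s$ labels, and put $N=1/(s\gamma^2)$. As $N\to\infty$ and $\kappa\to0$, the least cost of restoring an a priori unbiased label, over all such problems, is $(2+o(1))\gamma^{-2}\ln\min\{N,1/\kappa\}$. For non-adaptive queries we obtain a different law, tight up to a constant factor. We also show that for unbiased labels density, up to sign, is exactly the condition under which persistent noise is as cheap as Wald's sequential test with fresh noise. Finally, we study polynomials of degree $r$ over $\mathbb F_2$, which have the same dual metric for all $r$. For fixed $r$ their cost is of order $\gamma^{-2}\log^r(1/\gamma)$, and we find the leading constant. At a fixed noise rate exceeding the allowed error it is $4^{r+o(r)}$.

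## 1 Introduction

When each answer of a membership query oracle is corrupted afresh, the learner may repeat a query and take the majority. Under *persistent* classification noise [8] the oracle always gives the same answer on the same instance. A wrong label can then be detected only through the labels of other instances, and the structure of the concept class becomes essential. Algorithms for this model appear in [13], and computational separations from related models in [6].

Fine, Gilad-Bachrach, Mendelson and Tishby [7] proposed a general method. A prior on the concepts induces a distance on the instances, namely the probability that their labels differ. If the dual problem is dense in this distance, each label in a sample can be *cleaned* by a majority vote over its neighbours. The number of queries per label does not depend on the dimension of the class. Their condition is sufficient, and they suggest that it may be a step towards a characterization. They also point out that parities fail it.

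We ask how much density is needed for cleaning at this cost, and what must be paid when there is less.

Let $\Omega$ be the sample space and $\mathcal H$ a class of $\{-1,1\}$-valued functions on it. The target $h$ is drawn from a known prior $p$. The noise rate is $\eta\in(0,1/2)$, and $\gamma=1-2\eta$. An instance $x$ is *balanced* if $\mathbb Eh(x)=0$. A procedure *cleans* $x$ if it outputs $h(x)$ with probability at least $1-\delta$, over the target, the noise and its own coins. The error $\delta\in(0,1/2)$ is fixed, and implicit constants may depend on it.

For an integer $s\ge1$ and $0\le\kappa<1$, call the problem *$(s,\kappa)$-sparse* if for every $x$ at most $s$ instances $y$, including $x$ itself, satisfy $|\mathbb Eh(x)h(y)|>\kappa$. Put

$$N=\frac1{s\gamma^2},\qquad K=\min\Big\{N,\frac1\kappa\Big\},\qquad M=\min\Big\{N,\frac{\ln N}{\kappa^2}\Big\},$$

with $1/0=\infty$. Thus $N$ is the factor by which the neighbours fall short of the $\gamma^{-2}$ needed for a vote.

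Let $Q$ be the least $k$ for which there is a finite $(s,\kappa)$-sparse problem whose instances are all balanced and can each be cleaned with $k$ queries. Let $Q_0$ be the same quantity for non-adaptive procedures, which choose all their queries in advance, as the scheme of [7] does. Our main result is the following.

**Theorem 1.** *Let $s,\kappa,\gamma$ vary so that $K\to\infty$. Then*

$$Q=(2+o(1))\,\gamma^{-2}\ln K, \tag{1}$$

$$Q_0=\Theta\big(\gamma^{-2}\min\{1/\kappa,\ \ln M\}\big). \tag{2}$$

*If moreover $\kappa\ln M\to0$, then $Q_0=(2+o(1))\gamma^{-2}\ln M$. The lower bounds hold for every balanced instance of every $(s,\kappa)$-sparse problem, finite or not.*

The theorem has three consequences.

- If any method cleans a balanced label with $O(\gamma^{-2})$ queries, then some instance has $\Omega(\gamma^{-2})$ neighbours of absolute correlation $\Omega(1)$. A weak form of density is therefore necessary.
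- If the labels are balanced and pairwise uncorrelated, then $(4-o(1))\gamma^{-2}\ln(1/\gamma)$ queries are needed as $\gamma\to0$. Parities attain this bound.
- If $\ln\ln N\ge1/\kappa$, the overhead relative to $\gamma^{-2}$ is about $2\ln(1/\kappa)$ with adaptivity, and of order $1/\kappa$ without it.

In coding theory, cleaning is known as self-correction [5]. The closest lower bound we know is that of Ron-Zewi, Shaltiel and Varma [19]. For a wide range of parameters they show that local list decoding needs $\Omega(\gamma^{-2}\log(1/\delta))$ queries, which the Goldreich–Levin decoder [9] attains for parities. A list decoder receives advice that singles out the codeword. Here the noise is random and there is no advice, and our bounds exceed $\gamma^{-2}$ by an unbounded factor. For polynomials, the capacity theorems of [1, 18] concern decoding from the entire table of values. Our lower bounds must allow the queries to be placed adaptively, anywhere in a space of arbitrarily large dimension.

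Section 2 sets up the model. In section 3 we prove an exact converse for dense problems. Section 4 contains the lower bounds of Theorem 1, and the matching examples are in appendix A. In section 5 we treat polynomials of low degree, and section 6 lists some open questions. All our bounds count queries and place no restriction on running time.

## 2 The Dual Metric and Label Cleaning

On query $y$ the oracle returns $h(y)\xi_y$. The signs $\xi_y$ have mean $\gamma$ and are independent of each other and of $h$. We may assume that no query is repeated. If the number of queries is bounded in advance, we may also fix the best value of the coins, since the error is averaged over the prior. All maps are assumed to be measurable.

The dual distance of [7] is $\rho(x,y)=\Pr[h(x)\neq h(y)]$. We work with the correlation

$$C(x,y)=\mathbb E\,h(x)h(y)=1-2\rho(x,y).$$

Only $|C(x,y)|$ matters for voting, because a vote can be negated. Two examples mark the extremes.

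- For thresholds on $[0,1]$ with the uniform prior, $C(x,y)=1-2|x-y|$. This problem is not sparse for any $s$ and $\kappa$.
- For signed parities $h(y)=\pm(-1)^{a\cdot y}$ on $\mathbb F_2^n$ with the uniform prior, distinct labels are uncorrelated. This problem is $(1,0)$-sparse.

For a procedure with $k$ queries we write $T=\gamma^2k$. For functions on a finite set, $\langle g,h\rangle$ denotes the average of $gh$. Several of our upper bounds use the following standard test.

**Lemma 1.** *Let $\Omega$ be finite and $0<\epsilon<1$. Query a uniformly random set of $k$ instances $y_i$, with answers $a_i$. Say that $g$ passes if $\sum a_ig(y_i)\ge(1-\epsilon)\gamma k$. The target $h$ fails with probability at most $e^{-\epsilon^2T/2}$. A concept $g$ with $\langle g,h\rangle=b\le1-\epsilon$ passes with probability at most $e^{-(1-\epsilon-b)^2T/2}$.*

**Proof:** Put $u_i=g(y_i)h(y_i)$. Given the queries, the moment generating function of the sum at $t$ is $\prod(\cosh t+\gamma u_i\sinh t)$. Since $u_i=\pm1$, this is the exponential of an affine function of $\sum u_i$. By [10, Theorem 4], its expectation does not decrease if the $u_i$ are sampled with replacement. The summands then become independent signs of mean $\gamma b$, and Hoeffding's bound applies. □

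## 3 Dense Learning Problems

**Definition 1.** *An instance $x$ is a* point of density *if for every $\epsilon>0$ infinitely many instances $y$ satisfy $|C(x,y)|>1-\epsilon$.*

Up to sign, this is the alternative form of density mentioned in [7, footnote 3]. If an infinite dual problem is dense in the sense of [7], every instance is a point of density.

Put $\lambda=(1-\eta)/\eta$. With fresh noise, Wald's test [20] queries $x$ until one answer leads by $j$. Its error and its expected number of queries are

$$\delta_j=\frac1{1+\lambda^j},\qquad W_j=\frac{j(1-2\delta_j)}\gamma .$$

The inequality in the next theorem is Wald's argument. Our interest is in the case of equality.

**Theorem 2.** *Fix $\eta\in(0,1/2)$, an integer $j\ge2$ and a balanced instance $x$. Under persistent noise, every procedure that finds $h(x)$ with error at most $\delta_j$ makes at least $W_j$ queries in expectation. The infimum over such procedures equals $W_j$ if and only if $x$ is a point of density.*

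**Proof:** Let $\tau$ be the number of queries, and assume $\mathbb E\tau<\infty$. Let $\ell_t$ be the log-odds of $h(x)=1$ after $t$ answers. Before the $t$-th answer, let $\mu_\pm$ be the mean of $h(y_t)$ given the past and $h(x)=\pm1$. The answer then has mean $\gamma\mu_\pm$, so $|\ell_t-\ell_{t-1}|\le\ln\lambda$.

Given the past and $h(x)$, the mean $d_t$ of $h(x)(\ell_t-\ell_{t-1})$ is a relative entropy between signs with means $\gamma\mu_+$ and $\gamma\mu_-$. Hence $d_t\le\gamma\ln\lambda$, with equality only if $|\mu_+-\mu_-|=2$.

Let $\alpha=1/(1+e^{|\ell_\tau|})$ be the posterior error of the best guess, so that $\mathbb E\alpha\le\delta_j$. The function $\varphi(\alpha)=(1-2\alpha)\ln\frac{1-\alpha}\alpha$ is decreasing and strictly convex on $(0,1/2]$. We have

$$\mathbb E\sum_{t\le\tau}d_t=\mathbb E\,h(x)\ell_\tau=\mathbb E\varphi(\alpha),\qquad \varphi(\delta_j)=W_j\,\gamma\ln\lambda .$$

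Therefore

$$(\mathbb E\tau-W_j)\gamma\ln\lambda\ \ge\ \mathbb E\sum_{t\le\tau}(\gamma\ln\lambda-d_t)+\mathbb E\big[\varphi(\alpha)-\varphi(\delta_j)-\varphi'(\delta_j)(\alpha-\delta_j)\big]. \tag{3}$$

Both integrands are nonnegative, which proves the inequality.

Suppose that only $s$ instances satisfy $|C(x,y)|>1-\epsilon$. At each step one answer does not increase $\ell$, the other does not decrease it, and each has probability at least $\eta$. So with probability at least $\eta^{s+1}$ we have $|\ell_t|\le\ln\lambda$ for all $t\le\min\{\tau,s+1\}$. On this event there are two cases.

- If $\tau\le s$, then $\alpha\ge\eta>\delta_j$, and the second integrand in (3) is bounded away from zero.
- Otherwise one of the first $s+1$ queries has $|C(x,y_t)|\le1-\epsilon$. Conditioning on at most $s$ answers multiplies the probability of any set of concepts by at least $\lambda^{-s}$. Hence $|\mu_+-\mu_-|\le2-2\epsilon\lambda^{-s}$, and the first integrand is bounded away from zero.

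These bounds do not depend on the procedure, so the infimum exceeds $W_j$.

Conversely, let $x$ be a point of density and let $\zeta>0$ be small. Choose distinct $y_i$ and signs $\sigma_i$ with $\sum_i\Pr[\sigma_ih(y_i)\ne h(x)]\le\zeta$. Run Wald's test on the answers multiplied by $\sigma_i$. Use the lead $j+1$ with probability $\zeta/(\delta_j-\delta_{j+1})$, and the lead $j$ otherwise. The error is at most $\delta_j$. For every target the expected duration is bounded in terms of $j$ and $\eta$, since $2j+2$ consecutive equal votes end the test. The expected cost is thus $W_j+O(\zeta)$. □

## 4 Bounding the Cost in a Sparse Learning Problem

We show that with too few queries the answers look like fair coins, whatever the value of $h(x)$. The tool is the truncated second moment method of detection theory (cf. [2]), with a martingale to account for adaptivity.

Adding instances with independent uniform labels preserves sparsity. We may therefore pad a procedure so that it makes exactly $k$ distinct queries.

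**Lemma 2.** *Consider a sequence of problems, each with a balanced instance $x$ and a deterministic procedure making exactly $k$ queries, such that $\gamma\to0$ and $T\to\infty$. Suppose there are a constant $c>0$, numbers $\epsilon\to0$, and sets $G\subset\mathcal H$ with $p(G)\to1$, such that*

$$p\Big\{h'\in G:\ \sum_{y\in S}h(y)h'(y)>\epsilon\gamma^{-2}\Big\}\le e^{-(1/2+c)T} \tag{4}$$

*for every $h\in G$ and every possible query set $S$. Then the error of the procedure in guessing $h(x)$ tends to $1/2$.*

**Proof:** Let $p'\le2p$ be the prior conditioned on one value of $h(x)$. Write $\mathbb E_a$ for expectation over a uniform answer string $a\in\{-1,1\}^k$. The query $y_i$ is a function of $a_1,\dots,a_{i-1}$. Under the target $h$, the answers have density

$$L_h(a)=\prod_i\big(1+\gamma a_ih(y_i)\big).$$

It suffices to show that $\int L_h\,dp'(h)$ tends to $1$ in $L_1$.

Under the target $h$, the variable $\ln L_h$ is a sum of $k$ independent copies of $\ln(1+\gamma\xi)$. It has mean $(1/2+o(1))T$ and variance $O(T)$. Put $\Lambda=e^{(1+c)T/2}$ and

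$$Z=\int_GL_h\,\mathbf 1\{L_h\le\Lambda\}\,dp'(h).$$

By Chebyshev's inequality, $\mathbb E_aZ\to1$.

Write $\mathbb E_aZ^2$ as an integral over $h,h',a$, and split it according to the overlap $\sum_ih(y_i)h'(y_i)$. Where the overlap exceeds $\epsilon\gamma^{-2}$, bound $L_{h'}$ by $\Lambda$ and integrate over $h'$ first. By (4), this part is at most $2\Lambda e^{-(1/2+c)T}=o(1)$.

For the other part, fix $h,h'$ and consider

$$Y=\prod_i\frac{(1+\gamma a_ih(y_i))(1+\gamma a_ih'(y_i))}{1+\gamma^2h(y_i)h'(y_i)} .$$

Each factor has mean $1$ given the earlier answers, so $\mathbb E_aY=1$. Where the overlap is at most $\epsilon\gamma^{-2}$, the product of the denominators is at most $e^\epsilon$, and hence $L_hL_{h'}\le e^\epsilon Y$. This part is at most $e^\epsilon$.

It follows that $\mathbb E_a(Z-1)^2\to0$. Finally, $\int L_h\,dp'-Z$ is nonnegative and its mean tends to zero. □

### 4.1 Adaptive queries

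Fix $0<c<1$ and let $k=\lfloor(2-c)\gamma^{-2}\ln K\rfloor$. Note that $\gamma\to0$, since $\gamma^2\le1/K$. For every set $S$ of $k$ instances and every $h$, sparsity gives

$$\mathbb E_{h'}\Big(\sum_{y\in S}h(y)h'(y)\Big)^2\le k(s+\kappa k).$$

Take $G=\mathcal H$ and $\epsilon=1/T$. The left side of (4) is then at most

$$T^2\gamma^4k(s+\kappa k)=T^3(1/N+\kappa T)\le2T^4/K\le 2T^4e^{-T/(2-c)} .$$

Since $1/(2-c)>1/2$, Lemma 2 applies. This proves the lower bound in (1).

### 4.2 Non-adaptive queries

When the query set is fixed, we can discard the concepts that lie too much in the leading eigenspace of its correlation matrix. We need to know that this eigenspace carries little of the trace. The proof adapts Alon's rank argument [3].

**Lemma 3.** *Let $C$ be the correlation matrix of $k$ distinct instances of an $(s,\kappa)$-sparse problem. Suppose that $A$ and $C-A$ are positive semidefinite, that $\operatorname{rank}A\le D$, and that $\operatorname{tr}A=\theta k$. Then for every integer $l\ge1$,*

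$$\theta^2\le e\,(1+D/l)\big(\kappa^2+(s/k)^{1/l}\big).$$

**Proof:** Write $A^{\circ l}$ for the entrywise power. By the Schur product theorem $0\preceq A^{\circ l}\preceq C^{\circ l}$. The Frobenius norms therefore satisfy

$$\|A^{\circ l}\|_F^2\le\|C^{\circ l}\|_F^2\le k^2\kappa^{2l}+ks .$$

The rank of $A^{\circ l}$ is at most $\binom{D+l-1}l\le(e(1+D/l))^l$. Its trace is at least $k\theta^l$, by convexity. The square of the trace is at most the rank times the squared Frobenius norm. Taking $l$-th roots gives the claim. □

**Lemma 4.** *Fix $0<c<1$. Suppose that $K\to\infty$, $T\to\infty$, $\kappa T\to0$ and $T\le(2-c)\ln M$. Then the error of any non-adaptive procedure with $k$ queries, on a balanced instance of an $(s,\kappa)$-sparse problem, tends to $1/2$.*

**Proof:** Identify each concept with its vector of labels on the query set, and let $C=\mathbb E\,hh^\top$. Put

$$D=\lceil e^{(1/2+c/4)T}\rceil\le2M^{1-c^2/4}.$$

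Let $\Pi$ project onto the eigenvectors of $C$ with eigenvalue above $k/D$. Put $A=\Pi C$ and $\theta=\operatorname{tr}A/k$. Since $\operatorname{tr}C=k$, the rank of $A$ is at most $D$.

Apply Lemma 3 with $l=\lfloor\ln N/\ln M\rfloor\ge1$. We have $(s/k)^{1/l}\le N^{-1/l}\le1/M$ and $\kappa^2/l\le2\kappa^2\ln M/\ln N\le2\ln M/M$. Hence

$$(\theta T)^2\le e\,(\kappa T)^2+\frac{e\,T^2D\,(2\ln M+2)}M\ \longrightarrow\ 0 .$$

Let $G=\{h:\|\Pi h\|_2^2\le\sqrt{\theta T}\,\gamma^{-2}\}$. Since $\mathbb E\|\Pi h\|_2^2=\theta T\gamma^{-2}$, Markov's inequality gives $p(G)\to1$. For $h,h'\in G$,

$$h\cdot h'\le\sqrt{\theta T}\,\gamma^{-2}+h\cdot(I-\Pi)h' .$$

For fixed $h$ and $h'\sim p$, the last term has second moment $h^\top(C-A)h\le k^2/D$. It therefore exceeds $\gamma^{-2}/T$ with probability at most $T^4/D$. Lemma 2 applies with $\epsilon=\sqrt{\theta T}+1/T$. □

If $\kappa\ln M\to0$, take $k=\lfloor(2-c)\gamma^{-2}\ln M\rfloor$ to obtain the lower bound with constant $2$.

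For (2), suppose that along some sequence cleaning is possible with $T=o(\min\{1/\kappa,\ln M\})$. The minimum tends to infinity, so by padding we may also arrange that $T\to\infty$. This contradicts Lemma 4. Together with appendix A, this proves Theorem 1.

## 5 Dealing with polynomials of low degree

Theorem 1 gives the cost of the easiest problem with a given sparsity. We now show that a single dual metric supports a whole hierarchy of costs.

Let $r\ge1$, $\Omega=\mathbb F_2^n$ and $h=(-1)^f$, where $f$ is a uniformly random polynomial of degree at most $r$. All instances are balanced, and any two are at distance $1/2$. By translation invariance, the cost of cleaning is the same for all instances. It does not increase with $n$, since the queries may be kept in a subspace. Let $Q_r(\gamma)$ be its minimum over $n$. Put

$$R(m)=2^{-m}\sum_{i\le r}\binom mi,\qquad m^*=\min\{m\ge2r:\ R(m)\le\gamma^2\}.$$

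**Theorem 3.**

*(a) For fixed $r$ and $\gamma\to0$,*

$$Q_r(\gamma)=(1+o(1))\,\frac{2\ln2}{r!}\,\gamma^{-2}\big(\log_2\gamma^{-2}\big)^r .$$

*(b) Fix $\gamma_0<1-2\delta$. Uniformly in $r\ge1$ and $0<\gamma\le\gamma_0$,*

$$\log_2Q_r(\gamma)=m^*+O\big(\sqrt{m^*\log m^*}\big).$$

*In particular, $Q_r(\gamma)=4^{\,r+O(\sqrt{r\log r})}$ for fixed $\gamma<1-2\delta$ and $r\to\infty$.*

*In both parts the upper bounds are non-adaptive and the lower bounds allow adaptivity.*

The restriction on $\gamma$ in (b) is needed, since for $\eta\le\delta$ one query suffices. Without noise, a label is determined by $2^{r+1}-1$ other labels. A constant noise rate roughly squares this number.

### 5.1 Fixed degree

We need to count biased polynomials. Estimates of this kind go back to [15], and we include a proof of the form we use. The passage to arbitrary sets by linear hashing follows an idea of [4].

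**Lemma 5.** *Fix $r$, and let $m\ge1$ and $0<\theta\le1$.*

*(i) At most $2^{O_r(m^{r-1}\log(2/\theta))}$ polynomials $F$ of degree at most $r$ on $\mathbb F_2^m$ have bias $\mathbb E_z(-1)^{F(z)}\ge\theta$.*

*(ii) Let $S\subset\mathbb F_2^n$ have $k\ge2^m$ elements and let $b:S\to\{-1,1\}$. Then*

$$\Pr_f\Big[\sum_{y\in S}b(y)(-1)^{f(y)}\ge\theta k\Big]\le2^{-\binom mr+O_r(m^{r-1}\log(2/\theta))}.$$

**Proof:** (i) The $r$-fold derivative of $F$ is an $r$-linear form. It determines $F$ up to a polynomial of lower degree, and by $r$ applications of Cauchy–Schwarz its bias is at least $\theta^{2^r}$. So it suffices to bound the number $n_r(\beta)$ of $r$-linear forms of bias at least $\beta$.

Clearly $n_1(\beta)=1$. A bilinear form has bias $2^{-\text{rank}}$, so $n_2(\beta)\le\beta^{-2m}$. Let $r\ge3$ and let $\Phi$ have bias at least $\beta$. For at least a $\beta/2$ fraction of the vectors $v$, the slice $\Phi(v,\cdot)$ has bias at least $\beta/2$. Hence there is a basis in which all but at most $\log_2(2/\beta)$ vectors have this property. The basis and its slices determine $\Phi$, so

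$$n_r(\beta)\le2^{m^2}\,n_{r-1}(\beta/2)^m\,2^{m^{r-1}\log_2(2/\beta)} .$$

The claim follows by induction.

(ii) By averaging, some linear map $\pi:\mathbb F_2^n\to\mathbb F_2^m$ has at most $k+k^22^{-m}\le2k^22^{-m}$ ordered colliding pairs in $S$. Write $f=g+F\circ\pi$, with $g$ and $F$ independent and uniform, and fix $g$. The sum divided by $k$ equals $\langle w,(-1)^F\rangle$, where

$$w(z)=\frac{2^m}k\sum_{y\in S,\ \pi(y)=z}b(y)(-1)^{g(y)},\qquad\langle w,w\rangle\le2 .$$

Let $\mathcal L$ be the set of $F$ with $\langle w,(-1)^F\rangle\ge\theta$, and assume it is nonempty. By Cauchy–Schwarz, the average bias of $F+F'$ over $F,F'\in\mathcal L$ is at least $\theta^2/2$. So for some $F'$, at least $\theta^2|\mathcal L|/4$ of the sums $F+F'$ have bias at least $\theta^2/4$. Part (i) now bounds $|\mathcal L|$, and $F$ is uniform over at least $2^{\binom mr}$ polynomials. □

**Proof of Theorem 3(a):** Put $T^*=\frac{2\ln2}{r!}(\log_2\gamma^{-2})^r$ and fix $0<c<1$.

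For the lower bound take $k=\lfloor(1-c)T^*\gamma^{-2}\rfloor$, enlarging $n$ if necessary. Let $m=\lfloor\log_2k\rfloor\sim\log_2\gamma^{-2}$. Take $G=\mathcal H$ and $\epsilon=1/T$. Lemma 5(ii) with $\theta=T^{-2}$ bounds the left side of (4) by $e^{-(1-o(1))T^*/2}$. Hence Lemma 2 applies.

For the upper bound take $k=\lceil(1+c)T^*\gamma^{-2}\rceil$ and $n=m=\lceil\log_2k\rceil$. Use Lemma 1 with a constant $\epsilon<2^{-r}$ such that $(1-2\epsilon)^2(1+c)>1$. There are $e^{(1+o(1))T^*/2}$ concepts, so with probability $1-o(1)$ none with $\langle g,h\rangle\le\epsilon$ passes.

By Lemma 5(i), only $2^{O(m^{r-1})}$ other concepts remain. A nonzero polynomial of degree at most $r$ is nonzero on at least a $2^{-r}$ fraction of the points. So each remaining $g\ne h$ has $\langle g,h\rangle\le1-2^{1-r}$ and passes with probability $e^{-\Omega(m^r)}$. Thus with probability $1-o(1)$ the target is the only concept that passes. □

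### 5.2 Arbitrary degree

Associate with each instance the vector of values of all monomials of degree at most $r$. Rank and independence of instances refer to these vectors. Put $\nu(A)=|A|-\operatorname{rank}A$. The following estimate is a convenient form of known rank bounds, whose exact version is in [16].

**Lemma 6.** *If $1\le m\le2r$ and $|A|\le2^m$, then $\nu(A)\le\epsilon|A|$, where $\epsilon=e^{-(2r-m)^2/(2m)}$.*

**Proof:** List the multilinear monomials lexicographically. Keep those whose restriction to $A$ is not a combination of the restrictions of earlier ones. This gives a family $\mathcal D$ of $|A|$ monomials, independent on $A$ and closed under taking divisors.

For $t\ge1$ and $q=\log_2(1+t)$, every such closed family satisfies $\sum_{u\in\mathcal D}t^{\deg u}\le|\mathcal D|^q$. This follows by induction on the number of variables: split the family according to the last variable, and use $a^q+tb^q\le(a+b)^q$ for $a\ge b\ge0$.

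Hence the fraction of $\mathcal D$ of degree above $r$ is at most $t^{-r}((1+t)/2)^m$. For $\ln t=2(2r-m)/m$ this is at most $\epsilon$. □

To handle adaptivity, we enlarge the query set at each step so that it absorbs any concentration of linear dependencies. This device is borrowed from Hrushovski's predimension closure [11]. The sampling step is in the spirit of Karger [14].

**Lemma 7.** *For fixed $\gamma_0<1-2\delta$, all $\gamma\le\gamma_0$ and all $r\ge2$, we have $\log_2Q_r(\gamma)\ge2r-O(\sqrt{r\log r})$.*

**Proof:** We may assume that $r$ is large. Put $m=2r-\lceil3\sqrt{r\ln r}\rceil$, so that $\epsilon\le r^{-2}$ in Lemma 6. At the cost of one query, assume that the first query is $y_1=x$. We show that $k=2^{m-1}$ queries do not suffice.

Give the procedure a stronger oracle. Each instance is independently *revealed* with probability $\gamma$, in which case its true label is shown, and is otherwise marked as erased. Replacing erasures by fair coins reproduces the noisy oracle. Fix the coins of the resulting procedure.

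Call a set *small* if it has at most $2^m$ elements, and put $\psi(A)=2\epsilon|A|-\nu(A)$. Small sets satisfy $\psi(A)\ge\epsilon|A|$. Adding one point raises $\psi$ by at most $2\epsilon$.

Let $A_0=\emptyset$, and let $A_t$ minimize $\psi$ among the small supersets of $A_{t-1}\cup\{y_t\}$, with ties broken by a fixed rule. By induction $\psi(A_t)\le2\epsilon t$ and $|A_t|\le2t$, so these sets are defined for all $t\le k$. At step $t$ we show the oracle's answers on the whole block $B_t=A_t\setminus A_{t-1}$. This block is determined before any of its erasures have been examined.

For $B\subset B_t$, let $\nu_t(B)=\nu(A_{t-1}\cup B)-\nu(A_{t-1})$. This is the dimension of the space of dependencies in $B$ modulo the span of $A_{t-1}$. The minimality of $A_{t-1}$ gives $\nu_t(B)\le2\epsilon|B|$. Let $B'\subset B$ consist of the elements that occur in some dependency. These are exactly the elements whose removal lowers $\nu_t$ by one, and

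$$\nu_t(B)=\nu_t(B')\le2\epsilon|B'| .$$

Let $B$ contain each point of $B_t$ independently with probability $q$, and put $\phi(q)=\mathbb E\nu_t(B)$. Differentiating, we get $q\phi'(q)=\mathbb E|B'|\ge\phi(q)/(2\epsilon)$. Therefore

$$\phi(\gamma)\le\phi(1)\,\gamma^{1/(2\epsilon)}\le|B_t|\,\gamma^{1/(2\epsilon)} .$$

This bounds the conditional probability that the revealed part of $B_t$ is dependent modulo $A_{t-1}$. In the first block, adjoining $x$ to the revealed part increases this probability by a factor of at most $1/\gamma$.

Let $V$ be the revealed part of $A_k$. Summing over the blocks, $V\cup\{x\}$ is independent except with probability $2^m\gamma_0^{1/(2\epsilon)-1}=o(1)$. Given everything that was shown, $f$ is uniform among the polynomials with the observed values on $V$. If $x$ is erased and $V\cup\{x\}$ is independent, then $f(x)$ is still uniform. The error is thus at least $(1-\gamma_0)/2-o(1)>\delta$. □

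For high noise we use a theorem of Jaber, Kumar and Zuckerman [12, Theorem 1]. If $n\ge m\ge2$ and $S\subset\mathbb F_2^n$ has $2^m$ elements, then a uniformly random linear map $\pi:\mathbb F_2^n\to\mathbb F_2^m$ satisfies

$$\mathbb E\max_z|S\cap\pi^{-1}(z)|\le16m/\log_2m\le16m. \tag{5}$$

**Lemma 8.** *If $m\ge2$ and $Q_r(\gamma)\le2^m$, then $R(m)=O(m\gamma^2)$.*

**Proof:** Take a procedure that cleans $0\in\mathbb F_2^n$ with exactly $2^m$ queries, where $n\ge m$. Let $F$ be a uniform polynomial of degree at most $r$ on $\mathbb F_2^m$. Suppose we are given $L=\lceil64m/(1-2\delta)\rceil$ independent noisy copies of each value of $F$. We show that any value $F(z)$ can be predicted from this one table.

Choose a uniform polynomial $g$ and a uniform linear map $\pi$. Run the procedure on

$$f(y)=g(y)+F(z+\pi(y)),$$

answering each query with an unused copy of the required value of $F$. If the supply of copies were unlimited, this would simulate the persistent oracle exactly, and $f$ and the successive noise signs would be independent of $\pi$. The query set would then be independent of $\pi$ as well. By (5), more than $L$ copies of some value are needed with probability at most $(1-2\delta)/4$. So we obtain $F(z)=f(0)+g(0)$ with error at most $\delta'=(1+2\delta)/4<1/2$.

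Some $R(m)2^m$ values of $F$ are independent and uniform. By Fano's inequality, the table holds at least $R(m)2^m(1-H(\delta'))$ bits of information about $F$, where $H$ is the binary entropy. Each of its $L2^m$ entries contributes at most $1-H(\eta)\le\gamma^2$ bits. □

**Proof of Theorem 3(b):** Comparing binomial coefficients term by term gives $R(m+1)/R(m)\le1-\frac{m+1-2r}{2(m+1)}$ for $m\ge2r$. Hence

$$R(m+j)\le R(m)\,e^{-j^2/(4(m+j))}\qquad(m\ge2r,\ j\ge0). \tag{6}$$

For the upper bound, let $c>0$ be small in terms of $\delta$. By (6), some $m=m^*+O(\sqrt{m^*})$ has $R(m)\le c\gamma^2$. Query all of $\mathbb F_2^m$, and output a concept that passes the test of Lemma 1 with $\epsilon=\delta/2$, if there is one.

There are at most $2^{cT}$ concepts, and $T\ge1/c$. Except with probability $(1+2^{cT})e^{-\delta^2T/8}\le\delta/2$, the output differs from the target on at most a $\delta/2$ fraction of the instances. So some instance is cleaned, and by translation every instance can be.

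For the lower bound, put $m=\max\{2r,\lceil\log_2Q_r(\gamma)\rceil\}$. By Lemma 7, $\log_2Q_r(\gamma)\ge m-O(\sqrt{m^*\log m^*})$; for $r=1$ this is trivial. If $m\ge m^*$ we are done. Otherwise Lemma 8 gives

$$R(m)=O(m\gamma^2)=O\big(m^*R(m^*-1)\big),$$

and (6) implies $m^*-1-m=O(\sqrt{m^*\log m^*})$.

Finally, (6) shows that $m^*=2r+O(\sqrt r)$ for fixed $\gamma$. □

## 6 Concluding Remarks and Open Questions

The condition of [7] has a converse at two levels of precision. For balanced labels, density up to sign is equivalent to matching Wald's test exactly, and a weak form of density is necessary for matching its order of magnitude. Beyond that point, Theorem 1 gives the least possible loss. Theorem 3 shows that the dual metric alone cannot determine the actual loss.

Our bounds concern a single label, or equivalently learning under a distribution concentrated on one instance. They do not simply add up over a sample, since queries may be shared between labels. It would be interesting to find the corresponding trade-off for many labels at once.

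The extremal problems of appendix A depend on $s$, $\kappa$ and $\gamma$, and we have not tried to keep their primal and dual VC-dimensions small. We do not know how bounds on these dimensions change Theorem 1. We also leave open the leading constant in (2) when $\kappa\ln M$ does not tend to zero.

## A The Extremal Examples

We prove the upper bounds of Theorem 1. In each example we build a finite $(1,\kappa)$-sparse problem with balanced instances. We then replace every instance by $s$ copies, which have the same true label and independent noise. The result is $(s,\kappa)$-sparse. Throughout, $K\to\infty$ and $c>0$ is an arbitrarily small constant.

Examples A.1 and A.2 give the bounds on $Q_0$. The bound on $Q$ follows from A.1 when $N\le1/\kappa$, and from A.3 otherwise.

### A.1 Parities with a Small-Bias Prior

Let $k=\lceil(2+c)\gamma^{-2}\ln M\rceil$, and let $m$ be the least integer with $s2^m\ge k$. Then $2^m=O(N\ln M)$ and $m=O(\ln N)$.

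Choose a multiset $B\subset\mathbb F_2^m$ of small bias in the sense of [17], that is, $|\mathbb E_{a\in B}(-1)^{a\cdot y}|\le\kappa$ for all $y\ne0$. The whole space has this property. For $\kappa>0$, Hoeffding's inequality and a union bound show that some multiset of size $\lceil2(m+2)/\kappa^2\rceil$ has it too. So we may take $|B|=O(M\ln M)$.

Let the target be $\pm(-1)^{a\cdot y}$, with a uniform sign and a uniform $a\in B$. This problem is balanced and $(1,\kappa)$-sparse. Distinct concepts satisfy $\langle g,h\rangle\le0$, also after copying. Apply Lemma 1 with a small $\epsilon$ such that $(1-\epsilon)^2(2+c)>2$. With probability $1-o(1)$ the target is the only concept that passes. Every instance is thus cleaned with $k$ non-adaptive queries.

### A.2 Weak Neighbours

Assume $\kappa>0$. Let $n=\lceil8N/(\delta\kappa)\rceil$, and let $u_i$, for $i\in\mathbb Z_{2n+1}$, be independent uniform signs. The instances are the pairs $\{i,j\}$ with $i\ne j$. Independently for each pair, the true label is $u_{i+j}$ with probability $\sqrt\kappa$, and $u_iu_j$ otherwise. These choices are part of the random concept.

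The labels are balanced. Two distinct pairs have correlation $\kappa$ if their sums agree, and correlation $0$ otherwise.

To estimate $u_l$, query all copies of the $n$ disjoint pairs whose sum is $l$, and take the majority. Given $u_l$, the totals of the answers for different pairs are independent. Each total has mean $s\gamma\sqrt\kappa\,u_l$ and second moment at most $s+s^2\gamma^2\le2s$. By Chebyshev's inequality the vote fails with probability at most $2/(ns\gamma^2\kappa)\le\delta/4$.

To clean $\{i,j\}$, multiply the estimates of $u_i$ and $u_j$. The error is at most $\delta/2+\sqrt\kappa$, which is below $\delta$ for large $K$. The procedure makes $2ns=O(\gamma^{-2}/\kappa)$ non-adaptive queries.

### A.3 A Noisy Password

In this example the first answers tell the procedure which instances vote reliably. Each group of voters is reliable only on an event of prior probability at most $\kappa$, so the dual metric hardly registers it.

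Assume $\kappa>0$, and put

$$n=\lceil(2+c)N\ln(1/\kappa)\rceil,\qquad n'=\lceil2N\ln(8/\delta)\rceil .$$

Take independent uniform signs $u_i$ indexed by two disjoint sets $I_0$ and $I_1$, where $|I_0|=2n$. Split $I_0$ into $n$ pairs. These are the *password* instances, and the pair $\{i,j\}$ has label $u_iu_j$. Their labels form a uniform vector $w\in\{-1,1\}^n$.

For each $v\in\{-s,\dots,s\}^n$ define the event

$$E_v=\big\{v\cdot w>\sqrt{2\ln(1/\kappa)}\ \|v\|_2\big\}.$$

By Hoeffding's inequality, $\Pr[E_v]\le\kappa$.

For each $v$ and each $l\in I_0\cup I_1$, create a *group* of $n'$ instances. Each such instance is a pair $\{i,j\}\subset I_1$, and no pair is used twice. This is possible for large $|I_1|$, since the number of pairs needed grows only linearly in $|I_1|$. A pair $\{i,j\}$ in the group $(v,l)$ has label $u_l$ if $E_v$ holds, and label $u_iu_j$ otherwise.

Negating all the $u_i$ preserves $w$, and the signs in $I_1$ are independent of $w$. These two facts show that every label is balanced. They also show that, in the correlation of two distinct instances, every term vanishes except possibly one of the form $\mathbb E[\mathbf 1_{E_v}\mathbf 1_{E_{v'}}u_lu_{l'}]$. That term has absolute value at most $\kappa$, so the problem is $(1,\kappa)$-sparse.

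The instance $\{i,j\}$ is cleaned as follows:

1. Query all copies of the password instances. Let $v_t$ be the sum of the $s$ answers for the $t$-th of them.
2. Query all copies of the groups $(v,i)$ and $(v,j)$, and take the majority in each.
3. Output the product of the two majorities.

The variables $v_tw_t$ are independent, with mean $s\gamma$ and variance at most $s$. Since $s\gamma^2=1/N\to0$, they have second moment $(1+o(1))s$ and fourth moment $O(s^2)$. Both $n$ and $\gamma^2ns$ tend to infinity. By Chebyshev's inequality, with probability $1-o(1)$,

$$\frac{v\cdot w}{\|v\|_2}=(1+o(1))\,\gamma\sqrt{ns}>\sqrt{2\ln(1/\kappa)} .$$

So $E_v$ holds for the observed $v$. In that case the two votes return $u_i$ and $u_j$, each failing with probability at most $e^{-\gamma^2n's/2}\le\delta/8$. The true label of $\{i,j\}$ differs from $u_iu_j$ with probability at most $\kappa$. The total error is therefore at most $\delta/4+o(1)$, and the number of queries is

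$$ns+2n's=(2+c+o(1))\,\gamma^{-2}\ln(1/\kappa).$$

This completes the proof of Theorem 1. □
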